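# A short proof of the laws of iterated and triple logarithms for extreme values of regenerative processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marynych and Matsak [Mod. Stoch. Theory Appl. 7(1) (2020), 61–78] proved a law of the iterated logarithm for the lim sup and a law of the triple logarithm for the lim inf of the running maximum of a regenerative process. They assume that the cycles have finite mean length and that the logarithmic tail of the cycle maximum differs by a bounded amount from a function whose inverse has a regularly varying derivative. In the lattice case they add growth conditions. We give one short, self-contained proof of both their theorems. Its only probabilistic tools are the Borel–Cantelli lemmas and the strong law of large numbers. For integer-valued processes, the proof also allows the growth condition in the lim inf law to be replaced by the weaker assumption that the index of regular variation exceeds $-1$.

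## 1. Introduction and main results

Extreme values of queues and of birth and death processes are usually studied by cutting a path into regeneration cycles, whose maxima are independent and identically distributed (i.i.d.); see the survey [4]. For i.i.d. variables, the almost sure (a.s.) fluctuations of the running maximum are classical. Kiefer [9] treated the exponential distribution, and de Haan and Hordijk [8] proved a law of the iterated logarithm for smooth distributions. The exact criterion for the lower envelope is due to Robbins and Siegmund [14] and Klass [10, 11], and Godbole [7] gave a martingale proof of it. For regenerative processes with exponential cycle tails, Glasserman and Kou [6] showed that the upper and lower limits have different scales. Marynych and Matsak [12] extended this to a class that includes Weibull-like tails.

The proof in [12] starts from a theorem of Akbash and Matsak [2] on i.i.d. maxima, which is itself deduced from the exponential case. That theorem is then extended to perturbed tails by a quantile coupling and a smoothing step, and to lattice tails by a second coupling with rounding. A final step passes to continuous time.

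The proof below needs no earlier theorem on maxima, no series criterion and no coupling. On the scale of the logarithmic tail, the perturbation, the lattice and the random number of cycles all become negligible additive errors. One lemma that tolerates such errors therefore covers every case. Both halves of its triple logarithm law come from the single formula (9), used at the levels $k$ and $k^2$. The devices are old: sparse independent blocks come from the classical proof of the law of the iterated logarithm, and the reductions to an exponential scale and to cycle maxima also underlie [2, 6, 12]. What we contribute is the shorter route.

We keep the notation of [12]. A positive measurable function $U$ is *regularly varying* with index $\kappa\in\mathbb R$ if $U(\lambda x)/U(x)\to\lambda^\kappa$ as $x\to\infty$, for each $\lambda>0$.

**Definition 1.** A function $H:\mathbb R\to\mathbb R$ satisfies condition $(\mathbb U)$ if it tends to $+\infty$ at $+\infty$, is nondecreasing and differentiable on a right half-line, and $(H^{-1})'=1/H'(H^{-1})$ is regularly varying with some index $\kappa$.

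As noted in [12], we then have $H'>0$ on some half-line $[x_0,\infty)$. For large arguments, $H^{-1}$ is the ordinary inverse of the restriction of $H$ to this half-line.

Let $(T_k,\xi_k(\cdot))_{k\ge1}$ be i.i.d. cycles with lengths $T_k\ge0$ and $\alpha_T:=\mathbf ET_1>0$. Put $S_0=0$ and $S_k=T_1+\dots+T_k$. The associated regenerative process is $X(t)=\xi_k(t-S_{k-1})$ for $S_{k-1}\le t<S_k$. Write
$$
\bar X(t)=\sup_{0\le s<t}X(s),\qquad R(x)=-\log\mathbf P(\bar X(T_1)>x).
$$
For a function $R_0$ satisfying $(\mathbb U)$ and for large $t$, set
$$
r_0=R_0',\qquad A_0(t)=R_0^{-1}\Big(\log\frac t{\alpha_T}\Big),\qquad L_2(t)=\log\log t,\qquad L_3(t)=\log\log\log t .
$$

**Theorem 1** ([12, Theorem 1]). *Suppose that $\alpha_T<\infty$ and $R(x)=R_0(x)+O(1)$ as $x\to\infty$, where $R_0$ satisfies $(\mathbb U)$. Then*
$$
\limsup_{t\to\infty}\frac{r_0(A_0(t))\,(\bar X(t)-A_0(t))}{L_2(t)}=1\quad\text{a.s.}\tag{1}
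$$
*and*
$$
\liminf_{t\to\infty}\frac{r_0(A_0(t))\,(\bar X(t)-A_0(t))}{L_3(t)}=-1\quad\text{a.s.}\tag{2}
$$

In the second theorem the tail is prescribed only at the integers.

**Theorem 2** ([12, Theorem 2]). *Suppose that $\alpha_T<\infty$ and $R(k)=R_0(k)+O(1)$ as $k\to\infty$ through the integers, where $R_0$ satisfies $(\mathbb U)$.*

*(i) Relation (1) holds if*
$$
r_0(R_0^{-1}(u))=o(\log u),\qquad u\to\infty.\tag{3}
$$

*(ii) Relation (2) holds if*
$$
r_0(R_0^{-1}(u))=o(\log\log u),\qquad u\to\infty.\tag{4}
$$

**Remark 1.** In [12], Theorem 2 also assumes that $X(t)$ is a.s. a nonnegative integer. Our proof does not use this assumption.

Section 2 contains two lemmas, and Section 3 derives both theorems from them. Section 4, which is not needed for the theorems, weakens (4) for integer-valued processes and treats the $M/M/\infty$ queue.

## 2. Preliminaries

The first lemma is a standard consequence of the uniform convergence theorem for regularly varying functions. We include the usual measure-theoretic argument; see [5, Section 1.2].

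**Lemma 1.** *Let $g$ be differentiable on a right half-line, with $g'$ regularly varying. If $v=v(u)=o(u)$, then*
$$
g(u+v)-g(u)=(1+o(1))\,v\,g'(u),\qquad u\to\infty.\tag{5}
$$

*Proof.* Let $\kappa$ be the index of $g'$ and put $f(x)=\log g'(e^x)-\kappa x$. Then $f(x+s)-f(x)\to0$ as $x\to\infty$, for each $s$. By the mean value theorem, it suffices to show that $f(x_n)-f(y_n)\to0$ whenever $x_n\to\infty$ and $x_n-y_n\to0$.

Fix $\varepsilon>0$. By dominated convergence, each of the sets
$$
\{z\in[x_n,x_n+1]:|f(z)-f(x_n)|<\varepsilon\},\qquad \{z\in[y_n,y_n+1]:|f(z)-f(y_n)|<\varepsilon\}
$$
has Lebesgue measure tending to $1$. Both lie in one interval of length $1+o(1)$, so they intersect for large $n$. Hence $|f(x_n)-f(y_n)|<2\varepsilon$ for large $n$. ∎

The second lemma is the probabilistic core of the proof.

**Lemma 2.** *Let $W_1,W_2,\dots$ be i.i.d. real random variables. Put $M_n=\max_{i\le n}W_i$ and $p(u)=\mathbf P(W_1>u)$.*

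*(i) If $p(u)=e^{-u+o(\log u)}$ as $u\to\infty$, then*
$$
\limsup_{n\to\infty}\frac{M_n-\log n}{L_2(n)}=1\quad\text{a.s.}\tag{6}
$$

*(ii) If $p(u)=e^{-u+o(\log\log u)}$ as $u\to\infty$, then*
$$
\liminf_{n\to\infty}\frac{M_n-\log n}{L_3(n)}=-1\quad\text{a.s.}\tag{7}
$$

*Proof.* (i) Fix $c>0$ and put $b_n=\log n+cL_2(n)$. Then $p(b_n)=n^{-1}(\log n)^{-c+o(1)}$, which is summable for $c>1$ and not summable for $c<1$. By the Borel–Cantelli lemmas, the probability that $W_n>b_n$ infinitely often is $0$ for $c>1$ and $1$ for $c<1$. Since $b_n\uparrow\infty$, this event coincides with the event that $M_n>b_n$ infinitely often. Letting $c\to1$ gives (6).

(ii) Fix $c>0$ and put $n(u)=\lceil e^u(\log u)^c\rceil$ for large $u$. Taking logarithms, we find
$$
u=\log n(u)-(c+o(1))L_3(n(u)).\tag{8}
$$
By assumption, $n(u)p(u)=(\log u)^{c+o(1)}$ and $p(u)\to0$. Therefore
$$
\mathbf P(M_{n(u)}\le u)=(1-p(u))^{n(u)}=\exp\big(-(\log u)^{c+o(1)}\big).\tag{9}
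$$

*Case $c>1$: the levels $u=k$.* For large integers $k$, the probability in (9) is at most $k^{-2}$. Hence a.s. $M_{n(k)}>k$ for all large $k$. If $n(k)\le n<n(k+1)$, then $\log n=\log n(k)+O(1)$, and (8) gives
$$
M_n>k=\log n-(c+o(1))L_3(n).
$$
So the lower limit in (7) is at least $-c$.

*Case $c<1$: the levels $u_k=k^2$.* We use only that
$$
\log u_k=O(\log k),\qquad u_k-u_{k-1}\ge k.\tag{10}
$$
Put $n_k=n(u_k)$ and
$$
B_k=\{W_i\le u_k\text{ for all }n_{k-1}<i\le n_k\}.
$$
These events are independent. By (9) and (10), $\mathbf P(B_k)\ge\mathbf P(M_{n_k}\le u_k)\ge1/k$ for large $k$. Thus a.s. infinitely many $B_k$ occur.

For large $k$, the variables preceding the $k$-th block satisfy
$$
\mathbf P(M_{n_{k-1}}>u_k)\le\frac{n_{k-1}}{n_k}\cdot n_kp(u_k)\le2e^{-k}\log k .
$$
This is summable, so a.s. $M_{n_{k-1}}\le u_k$ for all large $k$. Consequently $M_{n_k}\le u_k$ infinitely often a.s. By (8), the lower limit in (7) is at most $-c$.

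Letting $c\to1$ in the two cases gives (7). ∎

## 3. Proofs of Theorems 1 and 2

We prove all the assertions together. Put $\ell(u)=\log u$ when proving (1), and $\ell(u)=\log\log u$ when proving (2). The denominator in the relation being proved is then $L(t):=\ell(\log t)$.

Write $g=R_0^{-1}$, so that $g'=1/r_0(g)$. Let $\varphi(x)=R_0(\max(x,x_0))$, where $r_0>0$ on $[x_0,\infty)$. The function $\varphi$ is nondecreasing, and for all large $u$ and all $x$,
$$
\varphi(x)>u\iff x>g(u).\tag{11}
$$
We shall apply Lemma 2 to the i.i.d. variables
$$
W_k=\varphi\Big(\sup_{S_{k-1}\le s<S_k}X(s)\Big),
$$
with $\sup\emptyset=-\infty$. They are a.s. finite because $R(x)\to\infty$, and $M_n=\varphi(\bar X(S_n))$.

**Step 1: the tail.** By (11), $p(u)=e^{-R(g(u))}$ for large $u$. We claim that
$$
R(g(u))=u+o(\ell(u)).\tag{12}
$$
In Theorem 1 this is immediate, since $R(g(u))=u+O(1)$.

In Theorem 2, the relevant hypothesis, (3) or (4), says that $\ell(u)g'(u)\to\infty$. Fix $\varepsilon>0$. By Lemma 1, $g(u\pm\varepsilon\ell(u))-g(u)\to\pm\infty$. Hence, for large $u$,
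$$
g(u-\varepsilon\ell(u))\le\lfloor g(u)\rfloor\le\lceil g(u)\rceil\le g(u+\varepsilon\ell(u)).
$$
At the two integers in the middle, $R_0$ is within $\varepsilon\ell(u)$ of $u$, so $R$ is within $\varepsilon\ell(u)+O(1)$ of $u$. Since $R$ is nondecreasing, (12) follows.

By Lemma 2, the sequence
$$
d_n=\frac{M_n-\log n}{L(n)}
$$
a.s. has upper limit $1$ if $L=L_2$, and lower limit $-1$ if $L=L_3$.

**Step 2: from cycles to time.** Put $u_t=\log(t/\alpha_T)$ and
$$
D(t)=\frac{\varphi(\bar X(t))-u_t}{\ell(u_t)}.
$$
By the strong law of large numbers, $S_n/n\to\alpha_T$ a.s. On this event, uniformly in $t\in[S_n,S_{n+1}]$, we have $u_t=\log n+o(1)$ and $\ell(u_t)\sim L(n)$, and the same holds with $n+1$ in place of $n$. For such $t$ we also have $M_n\le\varphi(\bar X(t))\le M_{n+1}$. Therefore
$$
(1+o(1))\,d_n+o(1)\le D(t)\le(1+o(1))\,d_{n+1}+o(1),
$$
with equality on the left at $t=S_n$. Thus $D(t)$ and $d_n$ a.s. have the same upper limit and the same lower limit.

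**Step 3: back to the original scale.** Put
$$
\Delta(t)=\frac{\bar X(t)-g(u_t)}{g'(u_t)\,\ell(u_t)}=\frac{r_0(A_0(t))\,(\bar X(t)-A_0(t))}{\ell(u_t)}.
$$
For each fixed $c\in\mathbb R$ and large $t$, (11) and Lemma 1 give
$$
D(t)>c\iff\bar X(t)>g(u_t+c\,\ell(u_t))\iff\Delta(t)>c+o(1),
$$
where the $o(1)$ term is nonrandom. Hence $\Delta(t)$ and $D(t)$ have the same upper limit and the same lower limit. Since $\ell(u_t)\sim L(t)$, both theorems are proved. ∎

## 4. Applications

The applications in [12] concern tails for which $r_0$ is bounded, so that (4) holds. For Poisson-like tails (4) fails. However, the case $c<1$ of Lemma 2(ii) uses the tail only at sparse levels, and these can be placed on the lattice. This gives the next proposition. Related and finer results on i.i.d. lattice maxima with rapidly decreasing tails are in [1, 3, 13], and we claim no priority for its i.i.d. content.

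**Proposition 1.** *Let all values of $X$ be nonnegative integers, and let $\alpha_T<\infty$. Suppose that $R(k)=R_0(k)+O(1)$ as $k\to\infty$ through the integers, where $R_0$ satisfies $(\mathbb U)$ with index $\kappa>-1$. Then (2) holds.*

Regular variation implies $g'(u)=u^{\kappa+o(1)}$ [5, Proposition 1.3.6]. Hence (4) forces $\kappa\ge0$, and the assumption $\kappa>-1$ is weaker than (4).

*Proof.* Steps 2 and 3 do not use (12), so it suffices to prove (7) for the variables $W_k$ of Section 3. Since $X$ is integer-valued,
$$
p(u)=\exp\big(-R_0(\lfloor g(u)\rfloor)+O(1)\big).
$$
In particular $p(u)\ge e^{-u+O(1)}$. This gives the upper bound in (9), which is all that the case $c>1$ requires.

Along those $u$ for which $g(u)$ is an integer, we have $p(u)=e^{-u+O(1)}$. The case $c<1$ therefore applies once we find levels $u_k$ that satisfy (10) and have $g(u_k)\in\mathbb Z$ for large $k$. Choose an integer $m\ge2$ with $m(1+\kappa)>1$. By Lemma 1,
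$$
g(k^m+k^{m-1})-g(k^m)\sim k^{m-1}g'(k^m)=k^{m(1+\kappa)-1+o(1)}\to\infty.
$$
As $g$ is continuous, for large $k$ there is $u_k\in[k^m,k^m+k^{m-1}]$ with $g(u_k)\in\mathbb Z$. Then $\log u_k=O(\log k)$ and $u_k-u_{k-1}\ge k^m-k(k-1)^{m-1}\ge k$, as required. ∎

**Example 1** (Queuing system $M/M/\infty$). Let $X$ be the birth and death process with $X(0)=0$ and rates $\lambda_n=\lambda>0$ and $\mu_n=\mu n$, where $\mu>0$. Put $\rho=\lambda/\mu$. The process regenerates at its returns to $0$, and $\alpha_T=e^\rho/\lambda$. The standard formula for the cycle maximum of a birth and death process [4] gives
$$
e^{R(k)}=\sum_{j=0}^k j!\,\rho^{-j}\sim k!\,\rho^{-k}.
$$
By Stirling's formula we may take $R_0(x)=(x+\tfrac12)\log x-x(1+\log\rho)$ for large $x$. Then $r_0(R_0^{-1}(u))\sim\log u$, so $(\mathbb U)$ holds with $\kappa=0$, while (4) fails. Since $r_0(A_0(t))\sim L_2(t)$, Proposition 1 yields
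$$
\liminf_{t\to\infty}\frac{L_2(t)\,(\bar X(t)-A_0(t))}{L_3(t)}=-1\quad\text{a.s.}
$$
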